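# On the limits of likelihood cross-validation under Kullback–Leibler loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall (1987) proposed the kernel $K_0(x)\propto\exp[-\frac12\{\log(1+|x|)\}^2]$, with which likelihood cross-validation asymptotically minimises Kullback–Leibler loss over the classes of densities he studied. We determine which kernels have this property, for raw loss and in probability, at every density of finite loss. We consider radial kernels on $\mathbb R^d$ with finite variance that satisfy a monotonicity and growth condition. For $K\propto\exp[-A\{\log(1+|x|)\}^\gamma]$ with $\gamma>1$, the property holds if and only if $\gamma\le1+d/4$. Thus $K_0$ fails on the line: along a subsequence, its loss can exceed the minimum by a factor $n^{3/10-o(1)}$, and the exponent is sharp. A second exact threshold identifies the kernels for which no window selector at all is optimal at every such density. These include the normal and double exponential kernels.

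## 1. Introduction and discussion

Hall [8] showed that the success of likelihood cross-validation depends on the tails of the kernel as well as on those of the density. This paper finds how far his optimality results extend when the assumptions on the density are removed. We begin with the results and an informal account of the main example.

### 1.1. Loss, kernels and selectors

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$. Write $L(f,g)=\int f\log(f/g)$ and

$$\hat f(x|h)=\frac1{nh^d}\sum_{j}K\Big(\frac{x-X_j}h\Big),\quad L_n(h)=L\{f,\hat f(\cdot|h)\},\quad CV(h)=\frac1n\sum_i\log\hat f_i(X_i|h),$$

where $\hat f_i$ is computed from the $n-1$ observations other than $X_i$. Following [8], we call $L_n$ the raw loss. Let $\hat h_{CV}$ be the smallest maximiser of $CV$ on $(0,\infty)$.

Throughout, $K$ is a probability density of the form

$$K(x)=K(0)e^{-\phi(|x|)},\qquad \phi(z)=\int_0^z\psi(u)\,\frac{du}u,\tag{1.1}$$

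where

$$\psi\text{ is continuous and nondecreasing},\qquad 0\le\psi\le C_0(1+\phi),\qquad\int|x|^2K<\infty.\tag{1.2}$$

Call $f$ *admissible* if $\int f|\log f|$ and $E\phi(|X_1|)$ are finite. This assumption cannot be weakened: without it, $L_n(h)$ is infinite for every sample and every $h$ (see Section 2.3).

A *selector* $\hat h$ is a sequence of positive measurable functions of the sample. Its inefficiency is

$$J_n(\hat h)=L_n(\hat h)\big/\inf_{h>0}L_n(h).$$

Call $\hat h$ *universal* if $J_n(\hat h)\to1$ in probability for every admissible $f$.

### 1.2. Two thresholds

Put $\rho=d/(d+4)$ and $h_n=n^{-1/(d+4)}$, so that $nh_n^4=n^\rho$.

**Theorem 1.1.** *Assume (1.1) and (1.2).*

*(a) Likelihood cross-validation is universal if and only if*

$$\psi(z)=O\{\phi(z)^{\rho}\}\quad\text{as }z\to\infty.\tag{1.3}$$

*(b) A universal selector exists if and only if*

$$\psi(z)=o\{\phi(z)/\log\phi(z)\}\quad\text{as }z\to\infty.\tag{1.4}$$

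The following kernels all satisfy (1.2), after a suitable choice of $\phi$ near the origin in the third row.

| $\phi(z)$ | $\hat h_{CV}$ universal | Some selector universal |
|---|---|---|
| $A\log(1+z^2)$, $2A>d+2$ | yes | yes |
| $A\{\log(1+z)\}^\gamma$, $\gamma>1$ | iff $\gamma\le1+d/4$ | yes |
| $\exp\{(\log z)^\gamma\}$ for large $z$, $0<\gamma<1$ | no | iff $\gamma<1/2$ |
| $Az^\kappa$, $\kappa>0$ | no | no |

### 1.3. Influence of isolated observations

Take $d=1$ and start with a smooth, compactly supported density. Add a few bumps, each of mass $\lambda/n$, at distances of order $z$ from it and from one another. Their number and $\lambda$ can be chosen so that, with probability near one, every bump is sampled and some bump is sampled exactly once.

The raw loss is then hardly affected, since no bump is missed. But cross-validation deletes the solitary observation and predicts it from distance $z$. This adds a slope of about $\psi(z)$ to $nCV$, viewed as a function of $\log h$. The slope that determines the correct window has order only $n^{1/5}$. Admissibility permits $\phi(z)$ to be almost as large as $n$, and so the critical relation is $\psi\asymp\phi^{1/5}$. The upper bounds in Section 2 show that no other density can defeat a kernel satisfying (1.3).

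### 1.4. Conclusions

Hall's $K_0$ has $\gamma=2$ in the second row of the table. Cross-validation with its radial version is therefore universal exactly when $d\ge4$. For $d=1$ we show that $J_n(\hat h_{CV})=o_p(n^{3/10}\log n)$ at every admissible density. Conversely, for any $\varepsilon_n\to0$ there is a fixed, bounded, admissible $C^3$ density at which $J_n(\hat h_{CV})>\varepsilon_nn^{3/10}$ with probability tending to one along a subsequence.

Between the two thresholds the fault lies with the criterion, and a small modification repairs it. Beyond the second threshold no repair exists. These conclusions concern raw loss, as in formula (2.21) of [8]. We make no claim about minimisation of expected loss.

### 1.5. Related work

Likelihood cross-validation is due to Habbema, Hermans and van den Broek [7] and Duin [4]. Its sensitivity to extreme observations was studied in [11] and [2], where the issue is consistency. The closest work is [8], which proves optimality for densities with power behaviour at their endpoints or in their tails. It also shows that cross-validation can fail when $\phi(z)=Az^\kappa$, but does not treat arbitrary selectors. Its results remain the basis for the use of $K_0$, for example in [9].

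Van der Laan, Dudoit and Keles [13] prove Kullback–Leibler optimality for estimates bounded away from zero and infinity, under splitting schemes that exclude leave-one-out. Wu [14] alters the logarithm at small density values to make the criterion robust, and our modification is in that spirit. The model for our question is Stone's theorem [12] that least-squares cross-validation is optimal for squared error at all bounded densities on the line. We know of no earlier statement of either threshold.

Several devices in the proofs are classical. They are the comparison of singletons with missing mass [6], the covariance bound for leave-one-out sums [10], the martingale bound for norms of sums [15], and the use of remote, unobserved mass to prove impossibility [1]. Lemma 2.5 is related to the distribution-free $L^1$ lower bounds in [3].

Section 2 proves sufficiency in Theorem 1.1 and Section 3 proves necessity. The positive constants $c$ and $C$ may change from line to line. They may depend on the kernel and on a fixed density, but not on $n$ or $h$.

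## 2. Upper bounds

### 2.1. A modified criterion

Set $M=n^{1/20}$, $H_n=[n^{-2},n]$ and $\epsilon_h=K(0)h^{-d}e^{-M}$. Let $\hat h^*$ maximise

$$CV^*(h)=n^{-1}\sum_i\log\{\hat f_i(X_i|h)+\epsilon_h\}$$

over $H_n$. The estimator and its loss are unchanged. The value of $M$ is chosen for the proofs and is not a practical recommendation. We write $Q_n$ for random variables that do not depend on $h$.

**Proposition 2.1.** *If (1.4) holds and $f$ is admissible, then uniformly on $H_n$,*

$$CV^*(h)=Q_n-\{1+o_p(1)\}L_n(h).$$

*If $f$ also has compact support, the same is true of $CV$.*

**Theorem 2.2.** *Under (1.4), $\hat h^*$ is universal.*

### 2.2. Likelihood cross-validation

**Theorem 2.3.** *Suppose $\psi=O(\phi^\theta)$ at infinity, where $\rho\le\theta<1$, and let $f$ be admissible. If $\theta=\rho$, then $J_n(\hat h_{CV})\to1$ in probability. If $\theta>\rho$, then $J_n(\hat h_{CV})=o_p(n^{\theta-\rho}\log n)$.*

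### 2.3. Proofs

Condition (1.2) gives, for $\lambda\ge1$ and $d/(d+2)<s<1$,

$$1+\phi(\lambda z)\le\lambda^{C_0}\{1+\phi(z)\},\qquad K(x)\le C|x|^{-d-2},\qquad\int\hat f^{\,s}\le C(nh^d)^{1-s}.\tag{2.1}$$

Since $a\log(a/b^s)\ge a-b^s$, we also have

$$a\log(a/b)-a+b\ge\max\{0,\ (1-s)a\log(1/b)-b^s\}.\tag{2.2}$$

By (2.1), admissibility implies $EL_n(h)<\infty$. Conversely, if $L_n(h)<\infty$ for some sample and some $h$, then (2.2) gives $\int f|\log\hat f|<\infty$. It follows that $E\phi(|X_1|)$ and $\int f|\log f|$ are finite.

We use Freedman's inequality [5]. If martingale differences are bounded in absolute value by $b$ and their conditional variances sum to at most $v$, then their sum $S$ satisfies

$$P(|S|\ge t)\le2\exp\{-t^2/(2v+2bt)\}.\tag{2.3}$$

Put $T(x)=\min_j|x-X_j|$ and $T_i=\min_{j\ne i}|X_i-X_j|$. In the rest of this section, $f$ is admissible and $n$ is large.

**Lemma 2.4.** *With probability tending to one, $\hat h_{CV}\in H_n$ and $\inf_{h>0}L_n=\inf_{H_n}L_n$.*

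*Proof.* Let $y(x)=\frac12\log_+\{1/(nT(x)^d)\}$. Integrating around each observation gives $\int_{y>0}e^y\le C$. The inequality $fy\le f\log_+f+e^y$ then gives $\int fy\le C$. By (2.1), $\hat f\le Ch^2T^{-d-2}$, so

$$\log\hat f\le C+2\log h+3\log n+6y.$$

Also $\hat f\le K(0)h^{-d}$. Hence $\log\hat f\le C-\log n+6y$ whenever $h\notin H_n$. The same argument applies to $\hat f_i$. Thus both $\int f\log\hat f$ and $CV(h)$ are at most $-\log n+O_p(1)$, uniformly outside $H_n$. At $h=1$ both are $O_p(1)$, by Jensen's inequality and $E\phi(|X_1-X_2|)<\infty$. □

We next define substitutes for Hall's variance and bias components. Call each interval $[2^m,2^{m+1})$, $m\in\mathbb Z$, a *block*. For $h$ in this block, partition $\mathbb R^d$ into dyadic cubes of side $2^m$, and let $p(x)$ be the probability of the cube containing $x$. Put $f_h=E\hat f(\cdot|h)$ and

$$v(x)=\frac1{1+np(x)},\qquad\Delta(f,g)=\int\frac{(f-g)^2}{f+g},$$

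$$V=\int fv,\qquad B=\Delta(f,f_h),\qquad R(h)=V+B.$$

Note that $V$ is constant on blocks, and that $\|f-g\|_1^2\le2\Delta(f,g)\le4L(f,g)$.

Fix a grid of $O(n^2\log n)$ points of $H_n$ such that each $h\in H_n$ has a grid point $h'$ in its own block with $|\log(h/h')|\le n^{-2}$. Since $K$ is radially nonincreasing, the kernels scaled by $h$ and $h'$ differ by $O(n^{-2})$ in $L^1$. Also $\Delta(f,\cdot)$ is 3-Lipschitz in $L^1$. So passing to the grid changes $R$ and $\Delta(f,\hat f)$ by $O(n^{-2})$.

**Lemma 2.5.** *For all $h>0$,*

$$R(h)\ge c\min\{1,\ h^4+(nh^d)^{-1}\}\ge cn^{\rho-1}.\tag{2.4}$$

*With probability tending to one, $L_n(h)\ge cR(h)$ for all $h\in H_n$.*

*Proof.* Let $\chi$ denote characteristic functions, and fix $\xi\ne0$ with $\chi_f(\xi)\ne0$. Then

$$\|f-f_h\|_1\ge|\chi_f(\xi)|\{1-\chi_K(h\xi)\}\ge c\min(1,h^2),$$

so $B\ge c\min(1,h^4)$. Choose a set $\mathcal S$ of positive measure on which $f\ge c$. Summing over the cubes $I$, whose probabilities we denote by $p_I$,

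$$2V\ge\sum_I\min(p_I,n^{-1})\ge\sum_I|I\cap\mathcal S|\min\{c,(nh^d)^{-1}\}.$$

This proves (2.4).

For the second claim, put

$$w=\max\{v^{1/2},\,|f-f_h|/(f+f_h)\}\le1,\qquad W=\int w|\hat f-f|.$$

We show first that $EW\ge cR$. Clearly $EW\ge B$, which suffices when $h$ exceeds any fixed $h_0>0$.

Let $Y=\exp\{-\phi(|x-X_1|/h)\}$ and $y_0=\exp\{-\phi(\sqrt d)\}$. Then $P(Y\ge y_0)\ge p(x)$. If $h\le h_0$ and $h_0$ is small enough, then $P(Y\le y_0/2)\ge\frac12$ for every $x$. Hence $\operatorname{var}Y\ge cp(x)$.

A sum $S$ of $n$ independent copies of $Y-EY$, with variance $t$, has $ES^4\le3t^2+t$. Hölder's inequality gives $E|S|\ge t(1+3t)^{-1/2}$. Therefore

$$E|\hat f-f|\ge\tfrac12E|\hat f-f_h|\ge ch^{-d}pv^{1/2}.$$

Multiplying by $v^{1/2}$ and integrating gives $EW\ge cV$, as required.

We have $\int w^2f\le R$. Since $g\le3f+3(f-g)^2/(f+g)$, every density $g$ satisfies

$$\int w^2g\le3R+3\Delta(f,g).\tag{2.5}$$

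Let $Y_j=\int w(x)h^{-d}K\{(x-X_j)/h\}\,dx$. Then $0\le Y_j\le1$ and $EY_j^2\le\int w^2f_h\le6R$. The $j$th martingale difference of $W-EW$ is bounded by $(Y_j+EY_j)/n$. So (2.3) gives $P(W<\frac12EW)\le2e^{-cnR}$.

By Cauchy–Schwarz and (2.5),

$$W^2\le\Delta(f,\hat f)\{4R+3\Delta(f,\hat f)\}.$$

Thus $W\ge\frac12EW$ implies $\Delta(f,\hat f)\ge cR$. A union bound over the grid, using (2.4), finishes the proof. □

Define $L_n^*(h)=\int f\log\{f/(\hat f+\epsilon_h)\}$.

**Lemma 2.6.** *Uniformly on $H_n$, $CV^*(h)+L_n^*(h)=Q_n+o_p\{R(h)\}$.*

*Proof.* A dot denotes differentiation in $\log h$. For fixed $x$, set

$$a_j=e^{-\phi(|x-X_j|/h)}+e^{-M},\quad\mu=Ea_j,\quad A_i=\sum_{j\ne i}a_j,\quad g_i(x)=\log\frac{A_i}{(n-1)\mu}.$$

Then $e^{-M}\le a_j\le2$ and $\mu\ge cp(x)$. By (1.2), treating $\phi\le M$ and $\phi>M$ separately, $0\le\dot a_j\le CMa_j$.

Suppose $A$ is a sum of at least two of these terms, including $a_j$, and let $D=\log A-\log(A-a_j)$. Then

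$$|D|+|\dot D|\le CMa_j/A.\tag{2.6}$$

Indeed, $D\le2a_j/A$ when $a_j/A\le\frac12$, and $D\le CM$ always. Moreover $\dot D$ equals $a_j/A$ times the difference of the logarithmic derivatives of $a_j$ and $A-a_j$.

Applying (2.6) to the full sum gives

$$n^{-1}\sum_i\log\{A_i/(n-1)\}=\log\Big(n^{-1}\sum_ja_j\Big)+O(M/n).$$

With $F_h=f_h+\epsilon_h=K(0)h^{-d}\mu$, it follows that

$$CV^*(h)+L_n^*(h)=\int f\log f+S(h)+n^{-1}Z(h)+O(M/n),\tag{2.7}$$

where

$$S(h)=\frac1n\sum_i\log F_h(X_i)-\int f\log F_h,\qquad Z(h)=\sum_i\Big\{g_i(X_i)-\int fg_i\Big\}.$$

By (2.4), $M/n=o(R)$.

*The term $S$.* Choose $h^\circ\in H_n$ with $R(h^\circ)\le2\inf_{H_n}R$, and put $\zeta=\log(F_h/F_{h^\circ})$. Then $|\zeta|\le2M$. The function

$$\delta(a,b)=|a-b|/(a+b)=\tanh\{\tfrac12|\log(a/b)|\}$$

is a metric on $(0,\infty)$, and $|\zeta|\le CM\delta(F_h,F_{h^\circ})$. Also $\delta(f,F_h)\le\delta(f,f_h)+\epsilon_h/(f+\epsilon_h)$. Since $h^d\epsilon_h\le1/n$,

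$$\int f\,\delta(f,F_h)^2\le2B+2\int\min(f,\epsilon_h)\le2B+4V.$$

Hence $\int f\zeta^2\le CM^2R(h)$. For fixed $\varepsilon>0$, (2.3) gives

$$P\{|S(h)-S(h^\circ)|>\varepsilon R(h)\}\le2e^{-cnR/M^2}\le2e^{-cn^{1/10}}.$$

Since $|\dot S|\le CM$, a union bound over the grid shows that $S(h)-S(h^\circ)=o_p(R)$ uniformly.

*The term $Z$.* Let $E_i$ denote integration over $X_i$ alone. Take $G_i=g_i(X_i)$ for all $i$, or $G_i=\dot g_i(X_i)$ for all $i$. The operators $1-E_i$ are commuting orthogonal projections, so

$$E\{(1-E_1)G_1\cdot(1-E_2)G_2\}=E(\Pi G_1\cdot\Pi G_2),\qquad\Pi=(1-E_1)(1-E_2).$$

By symmetry and Cauchy–Schwarz,

$$E\Big\{\sum_i(1-E_i)G_i\Big\}^2\le nEG_1^2+n^2E\{(1-E_2)G_1\}^2.\tag{2.8}$$

Condition on $X_1=x$ and put $U=A_1/\{(n-1)\mu\}-1$. Then $EU^2\le C/(n\mu)$ and $|g_1|\le CM\min(1,|U|)$. Furthermore $|\dot g_1|\le CM$ and

$$\dot g_1=A_1^{-1}\sum_{j\ne1}(\dot a_j-a_j\dot\mu/\mu),$$

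where the summands are independent and centred, with variances at most $CM^2\mu$. Splitting according to whether $U<-\frac12$, we obtain

$$E(g_1^2+\dot g_1^2)\le CM^2v(x),\qquad(n-1)E(a_2/A_1)^2\le E\min(1,2/A_1)\le Cv(x).$$

By (2.6), $G_1$ is within $CMa_2/A_1$ of a variable that does not involve $X_2$. Substitution in (2.8) gives $EZ^2+E\dot Z^2\le CM^2nV$.

On any block, $\sup Z^2\le C\int(Z^2+\dot Z^2)\,d\log h$ and $R^2\ge cVn^{\rho-1}$. Only $O(\log n)$ blocks meet $H_n$. Consequently

$$E\sup_{H_n}\{Z/(nR)\}^2\le CM^2n^{-\rho}\log n\to0.\qquad\square$$

*Proof of Proposition 2.1 and Theorem 2.2.* Put $\Phi(x)=\phi\{T(x)\}$ and

$$\sigma(x|h)=-\log\Big\{n^{-1}\sum_je^{-\phi(|x-X_j|/h)}\Big\},\quad\tau=\log(1+e^{\sigma-M}),\quad\Lambda=\int_{\Phi>M/2}f\Phi.$$

Let $\Phi_i,\sigma_i,\tau_i$ be the corresponding quantities at $X_i$, computed from the other $n-1$ observations. Then

$$L_n-L_n^*=\int f\tau,\qquad CV^*-CV=n^{-1}\sum_i\tau_i.\tag{2.9}$$

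By (1.4), $d\log\phi/d\log z=o(1/\log n)$ uniformly where $\phi\ge M/4$. Hence $\phi(z/h)/\phi(z)\to1$ uniformly for $\phi(z)\ge M/2$ and $h\in H_n$. Since $0\le\sigma-\phi(T/h)\le\log n$, we have, uniformly on $H_n$,

$$\tau\le e^{-M/3}\ \text{ if }\Phi\le M/2,\qquad\sigma=\{1+o(1)\}\Phi\ \text{ if }\Phi>M/2.\tag{2.10}$$

The same holds with subscript $i$. As $\tau$ is 1-Lipschitz in $\sigma$, the oscillation of $\int f\tau$ over $H_n$ is $o(\Lambda+n^{-1})$.

Where $\Phi>M/2$, we have $\log(1/\hat f)\ge\Phi/2\ge M/4$. Take $d/(d+2)<s'<s<1$. By (2.1), the integral of $\hat f^{\,s}$ over this set is at most $e^{-(s-s')M/4}\int\hat f^{\,s'}=o(n^{-1})$. Integrating (2.2) therefore gives

$$\Lambda\le CL_n(h)+o(n^{-1})\quad\text{uniformly on }H_n.\tag{2.11}$$

Together with (2.9) and Lemmas 2.5 and 2.6, this proves the expansion of $CV^*$. If $f$ has compact support, every $\Phi_i$ is at most $M/2$, so $|CV^*-CV|\le e^{-M/3}$. Theorem 2.2 follows from the expansion and Lemma 2.4. □

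It remains to control the isolated observations. The next lemma shows that they cannot be very influential unless the raw loss is itself large.

**Lemma 2.7.** *Let $\frac15\le\theta<1$, $\eta=(1-\theta)/100$ and $\Gamma=\sum_{i:\,\Phi_i>M/2}\Phi_i^\theta$. Then*

$$\Gamma\le o_p(n^\theta)+O_p(n^{1-2\eta})\Lambda.$$

*Proof.* For $l\ge0$, put

$$u_l=2^{l-1}M,\qquad t_l=n/u_l,\qquad N_l=\#\{i:\Phi_i>u_l\},\qquad m_l=\int_{\Phi>u_l}f.$$

Then $\Gamma\le\sum(2u_l)^\theta N_l$ and $\sum u_lm_l\le2\Lambda$.

Fix $l$, write $t=t_l$, and let $\phi(r)=u_l$. With $q(x)=P(|X_1-x|\le r)$, we have $EN_l=n\int f(1-q)^{n-1}$. For large $n$, $q\ge\frac12$ on $|x|\le r/2$. Since $E\phi(2|X_1|)<\infty$, we also have $nP(|X_1|>r/2)=o(t)$, uniformly in $l$. Thus $EN_l\le o(t)+n2^{1-n}$.

Fix $t^*>1$ and apply this bound at the first level with $t_l<t^*$. With probability tending to one, $N_l=0$ at that level and at all later ones.

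For $t\ge t^*$, define

$$\mathcal S=\{x:q(x)\le t^\eta/n\},\qquad Y=n\int_{\mathcal S\cap\{T>r\}}f\le nm_l,\qquad\nu=EY.$$

Splitting the integral for $EN_l$ according to $\mathcal S$ gives

$$EN_l\le2\nu+te^{-t^\eta/2}+n2^{1-n}\le2\nu+C.$$

If $|x-x'|>2r$, the events $T(x)>r$ and $T(x')>r$ have nonpositive covariance. A ball of radius $2r$ is covered by $C$ sets of diameter at most $r$, and any such set that meets $\mathcal S$ has probability at most $t^\eta/n$. Hence $\operatorname{var}Y\le Ct^\eta\nu$.

If $\nu\ge t^{2\eta}$, Chebyshev's inequality gives $P(Y<\nu/2)\le Ct^{-\eta}$. So in all cases $\nu\le2nm_l+t^{2\eta}$ with probability at least $1-Ct^{-\eta}$. Applying Markov's inequality to $N_l$, we conclude that

$$N_l\le Ct_l^{3\eta}(1+nm_l)$$

with probability at least $1-Ct_l^{-\eta}$.

Sum over the levels, noting that $3\eta<\theta$ and $M^{\theta-1}=n^{-5\eta}$. With probability at least $1-C(t^*)^{-\eta}-o(1)$,

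$$\Gamma\le C(t^*)^{3\eta-\theta}n^\theta+Cn^{1-2\eta}\Lambda.$$

Here $C$ does not depend on $t^*$, which may be taken arbitrarily large. □

*Proof of Theorem 2.3.* The hypothesis implies (1.4). Fix $i$ and let $\phi_j,\psi_j$ denote values at $|X_i-X_j|/h$. Take weights $w_j\propto e^{-\phi_j}$, $j\ne i$, summing to one. Their entropy is at most $\log(n-1)$, which means that $\sum w_j\phi_j\le\sigma_i$. By concavity,

$$|\dot\tau_i|\le|\dot\sigma_i|=\sum_jw_j\psi_j\le C(1+\sigma_i)^\theta.$$

In view of (2.10), uniformly on $H_n$,

$$\Big|\sum_i\{\tau_i(h)-\tau_i(h_n)\}\Big|\le C\Gamma|\log(h/h_n)|+o(1).$$

Combining (2.9), (2.11), Proposition 2.1 and Lemmas 2.5 and 2.7 gives

$$CV(h)=Q_n-\{1+o_p(1)\}L_n(h)+o_p(n^{\theta-1})|\log(h/h_n)|.$$

By (2.4), $n^{\rho-1}|\log(h/h_n)|\le CR(h)$ on $H_n$. So when $\theta=\rho$, the last term is $o_p\{L_n(h)\}$. When $\theta>\rho$, it is $o_p(n^{\theta-1}\log n)$, while $\inf L_n\ge cn^{\rho-1}$ with probability tending to one. Lemma 2.4 completes the proof in both cases. □

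## 3. Lower bounds

All our examples are built from the density $\beta(x)=\text{const.}\,(1-|x|^2)_+^4$. Let $\mathcal G$ be the set of finite mixtures of translates of $\beta$. Let $\mathcal F$ be its closure in the norm

$$\|f\|=\int|f(x)|\{1+\phi(|x|)\}\,dx.$$

Then $\mathcal F$ is a complete metric space. By the Arzelà–Ascoli theorem, its members are $C^3$ densities, uniformly bounded together with their first three derivatives. For $d/(d+2)<s<1$, splitting according to whether $f\ge e^{-\phi}$ gives

$$f|\log f|\le Cf(1+\phi)+CK^s.\tag{3.1}$$

Hence every member of $\mathcal F$ is admissible. We say a statement holds for *generic* $f$ if it holds on a dense $G_\delta$ subset of $\mathcal F$.

### 3.1. Likelihood cross-validation

**Theorem 3.1.** *Assume (1.4).*

*(i) If (1.3) fails, then for generic $f\in\mathcal F$, $J_n(\hat h_{CV})\to\infty$ in probability along a subsequence.*

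*(ii) Suppose $\limsup_{z\to\infty}\psi/\phi^\theta>0$ for some $\theta>\rho$, and let $\varepsilon_n\to0$. Then for generic $f\in\mathcal F$,*

$$\limsup_{n\to\infty}P\{J_n(\hat h_{CV})>\varepsilon_nn^{\theta-\rho}\}=1.$$

**Remark 3.1.** For $K_0$ on the line, $\theta-\rho=\frac12-\frac15=\frac3{10}$ in both Theorems 2.3 and 3.1. The two comparison windows in the proof then lie in $[n^{-1/5},n^{-1/8}]$. The failure therefore persists under Hall's restriction $n^{-1+\varepsilon}\le h\le n^{-\varepsilon}$, for $0<\varepsilon<1/8$. There is no conflict with [8], whose conditions on $f$ exclude these examples.

### 3.2. Arbitrary selectors

**Theorem 3.2.** *Suppose (1.4) fails. There is $c>0$, depending only on $K$, such that for every selector $\hat h$ and generic $f\in\mathcal F$,*

$$\limsup_{n\to\infty}P\{J_n(\hat h)>1+c\}\ge\tfrac12.$$

*If $\phi(z)=Az^\kappa$, then $1+c$ may be replaced by $n^c$.*

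Theorems 2.2, 2.3, 3.1 and 3.2 together prove Theorem 1.1.

### 3.3. Proofs

Under the hypotheses of either theorem, $\psi$ is unbounded. Thus $\psi(z)\to\infty$ and $K$ has moments of all orders.

**Lemma 3.3.** *If the true density is $g\in\mathcal G$ and $0<h\le1$, then*

$$EL_n(h)\le C\big[h^4+(nh^d)^{-1}+\{1+\phi(1/h)\}(nh^d)^{-5/4}\big].$$

*Proof.* Within distance $h$ of any $x$ there is a ball of radius $h/4$ on which $\beta\ge c\beta(x)$. Thus $\beta_h\ge c\beta$ and $g_h\ge cg$. By convexity of $L$,

$$L(g,g_h)\le L(\beta,\beta_h)\le C\int(\beta_h^{1/2}-\beta^{1/2})^2.$$

The function $b=\beta^{1/2}$ has a Lipschitz gradient and satisfies $|\nabla b|^2\le Cb$. Let $Y$ have density $K$. Expanding $b(x-hY)$ and taking its $L^2$ norm gives

$$\beta_h^{1/2}=\{b^2+h^2E(Y\cdot\nabla b)^2\}^{1/2}+O(h^2)=b+O(h^2).$$

Also $\int_{|x|>2}\beta_h\le P(h|Y|>1)\le Ch^4$. Hence $L(g,g_h)\le Ch^4$.

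Let $D$ be the diameter of the support of $g$, and put $U=\hat f/g_h-1$. On the support, $1+U\ge e^{-\phi(D/h)}$. Since $EU=0$, (2.3) gives

$$-E\log(1+U)\le EU^2+\phi(D/h)P(U<-\tfrac12)\le\frac C{nh^dg_h}+2\phi(D/h)e^{-cnh^dg_h}.$$

Integrate against $g$, using $g_h\ge cg$, (2.1) and $\int\beta e^{-t\beta}\le Ct^{-5/4}$. □

We also need a lower bound that allows the true density to vary with $n$. Suppose it converges in $L^1$ to $g$, and fix $\xi\ne0$ with $\chi_g(\xi)\ne0$. The empirical characteristic function at $\xi$ has error $O_p(n^{-1/2})$. Pinsker's inequality therefore gives, uniformly in $h>0$,

$$\{2L_n(h)\}^{1/2}\ge\|f-\hat f\|_1\ge c\min(1,h^2)-O_p(n^{-1/2}).\tag{3.2}$$

**Lemma 3.4.** *For fixed $n$, $r\ge1$, $a$ and selector $\hat h$, the set*

$$\{f\in\mathcal F:\ P_f[L_n(\hat h)>r\inf L_n]>a\}$$

*is open.*

*Proof.* Suppose $f_j\to f$ in $\mathcal F$. By (3.1) and generalised dominated convergence, $\int f_j\log f_j\to\int f\log f$. For a fixed sample and window, $|\log\hat f|$ is at most a multiple of $1+\phi$, so the losses converge. The event in question says that $L_n(\hat h)>rL_n(h)$ for some $h$. Its indicator is therefore lower semicontinuous in $f$. Now apply Fatou's lemma and convergence of the sample laws in total variation. □

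*Proof of Theorem 3.1.* Fix an integer $k\ge2$. Put $r_n=k$ in case (i), and $r_n=\max(1,\varepsilon_nn^{\theta-\rho})$ in case (ii). By Lemma 3.4,

$$\mathcal U_k=\bigcup_{n\ge k}\{f\in\mathcal F:\ P_f[L_n(\hat h_{CV})>r_n\inf L_n]>1-1/k\}$$

is open. By Baire's theorem, it suffices to show that each $\mathcal U_k$ is dense.

*Construction.* Fix $g\in\mathcal G$ and $\eta>0$. Take $\lambda$ large and $m=\lceil e^\lambda\lambda^{-1/2}\rceil$. Then $me^{-\lambda}$ is small and $m\lambda e^{-\lambda}$ is large. We may thus fix $\lambda$ so that the minimum of $m$ independent Poisson$(\lambda)$ variables equals one with probability greater than $1-1/(2k)$.

Put $n=\lceil\phi(z)/\eta\rceil$. In either case we can let $z\to\infty$ along a sequence on which $r_nn^\rho=o\{\psi(z)\}$. Define $h_1$ by $nh_1^4=\{r_nn^\rho\psi(z)\}^{1/2}$. Then

$$r_nh_n^4=o(h_1^4),\qquad nh_1^4=o\{\psi(z)\},\qquad h_1\to0,\tag{3.3}$$

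the last because $\psi=o(\phi)$. For a unit vector $\omega$, set

$$f=\Big(1-\frac{m\lambda}n\Big)g+\frac\lambda n\sum_{l=1}^m\beta(\cdot-2lz\omega).$$

For large $z$, the supports of the $m+1$ components are at least $z$ apart. By (2.1), $\|f-g\|\le C\eta$, with $C$ independent of $\eta$.

Let $N_l$ count the observations in the $l$th added bump, and let $N=\sum N_l$. The counts converge to independent Poisson variables. So the event $\Omega=\{\min N_l=1,\ N\le\log n\}$ eventually has probability above $1-1/(2k)$.

Condition on the component labels and on the $N$ outlying observations, with $\Omega$ holding. The other $n'=n-N$ observations are a sample from $g$. Let $CV'$ and $L'$ be their criterion and their loss relative to $g$. All bounds below are uniform in the conditioning. Since (1.4) implies $\phi(z)=z^{o(1)}$, Lemma 3.3 gives

$$L'(h_n)=O_p(h_n^4),\qquad L'(h_1)=O_p(h_1^4).$$

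*The minimum loss is small.* Every added bump contains an observation. Apply the log-sum inequality to the $m+1$ components of $f$ and the corresponding components of $\hat f$. This gives

$$L_n(h_n)\le L'(h_n)+\log(n/n')+Cn^{-1}\{1+\phi(2/h_n)\}=O_p(h_n^4).\tag{3.4}$$

*The selected window is large.* Let $D$ be the diameter of the support of $g$, and let $h\le1$. Since $\psi$ is nondecreasing,

$$\phi(z/h)-\phi(D/h)\ge\phi(z)-\phi(D).$$

At any of the $n'$ central observations, the outlying points therefore change the leave-one-out kernel sum by a relative amount at most $Ne^{\phi(D)-\phi(z)}=o(n^{-1})$. Uniformly for $h\le1$,

$$nCV(h)=Q_n+n'CV'(h)+\sum_{i\text{ outlying}}\log\hat f_i(X_i|h)+o(1).$$

Each term in the last sum has derivative at least $-d$ in $\log h$. For an observation alone in its bump, the derivative is at least $\psi(z)-d$. Proposition 2.1 and Lemma 2.4, applied to the fixed density $g$, give

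$$\sup_{h>0}CV'(h)-CV'(h_1)=O_p(h_1^4).$$

Consequently

$$\inf_{h\le h_1/3}n\{CV(h_1)-CV(h)\}\ge\psi(z)-d\log n-O_p(nh_1^4).$$

By (3.3), this is positive with conditional probability tending to one, and then $\hat h_{CV}>h_1/3$. Since $h_1^2/n^{-1/2}\to\infty$, (3.2) gives $L_n(\hat h_{CV})\ge ch_1^4$ on $\Omega$, apart from an event of vanishing probability. Comparison with (3.3) and (3.4) shows that $f\in\mathcal U_k$ for large $z$. As $g$ and $\eta$ were arbitrary, $\mathcal U_k$ is dense. □

*Proof of Theorem 3.2.* Choose $c_0>0$ and a sequence $z\to\infty$ on which $\psi(z)\ge c_0\phi(z)/\log\phi(z)$. Put $a=1/\{3(C_0+d+4)\}$ and $c=c_0a/4$. As before, it suffices to prove that each open set

$$\mathcal U_k=\bigcup_{n\ge k}\{f\in\mathcal F:\ P_f[L_n(\hat h)>(1+c)\inf L_n]>\tfrac12-1/k\}$$

is dense. Fix $g\in\mathcal G$. By Lemma 3.3 and (2.1), its expected loss is $O(h^4)$ uniformly for $n^{-3a}\le h\le1$.

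Suppose first that $P_g(\hat h>n^{-2a})\ge\frac12$ for infinitely many $n$. By (3.2), with probability tending to one, all windows above $n^{-2a}$ have loss at least a constant multiple of $n^{-8a}$. The minimum loss is $O_p(n^{-12a})$. Hence $g\in\mathcal U_k$.

Otherwise, $P_g(\hat h\le n^{-2a})>\frac12$ for all large $n$. Fix $\eta>0$ and a unit vector $\omega$, and put

$$n=\lfloor\phi(z)^{1/2}\rfloor,\qquad t=zn^{-a},\qquad\pi=\eta/\phi(z),$$

$$\tilde\beta=\beta(\cdot-t\omega),\qquad f=(1-\pi)g+\pi\tilde\beta.$$

By (2.1), $t\to\infty$ and $\|f-g\|\le C\eta$. Since $n\pi\to0$, we may draw the sample from $g$, changing probabilities by only $o(1)$. The two components of $f$ have disjoint supports, so uniformly in $h$,

$$L(f,\hat f)=(1-\pi)L(g,\hat f)+\pi L(\tilde\beta,\hat f)+o(1).$$

All distances from the sample to the support of $\tilde\beta$ lie in $[t/2,2t]$. Hence

$$d\log h+\phi\{t/(2h)\}-C\le L(\tilde\beta,\hat f)\le d\log h+\phi(2t/h)+C.$$

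At $h=2n^{-a}$, the upper bound gives $L(f,\hat f)\le\eta+o_p(1)$. The lower bound is decreasing on $h\le n^{-2a}$, because $\psi\to\infty$. For all such $h$,

$$\begin{aligned}L(f,\hat f)&\ge\pi\phi(zn^a/2)-o(1)\\&\ge\pi\{\phi(z)+\psi(z)\log(n^a/2)\}-o(1)\\&\ge\eta(1+c_0a/2)-o(1).\end{aligned}$$

Thus $f\in\mathcal U_k$ for large $z$, and $\mathcal U_k$ is dense.

If $\phi(z)=Az^\kappa$, the first line of the last display equals $\eta(n^a/2)^\kappa-o(1)$. Both cases then remain valid with $n^c$ in place of $1+c$, for any $0<c<a\min(4,\kappa)$. □
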